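# Iterated Weber set approximations of coherent lower probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower envelope of the Weber set of a coherent lower probability is an outer approximation, but from five elements on it need not be 2-monotone. Repeating the construction is known to give a 2-monotone capacity in the limit. We ask whether this limit is reached and whether it is stable. On spaces with at most five elements, twelve steps always suffice. On every space with at least six, the iteration may never stop. With at least sixteen elements the limit is a discontinuous function of the initial model, even at a 2-monotone capacity, and its loss of information is not bounded by any multiple of the optimal one. Finally, on a fixed space with at least 110 elements, the worst-case number of steps for models with common denominator at most $N$ is of order $N$.

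**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximations, Weber set, minimarg operator.

## 1 Introduction

Coherent lower probabilities [10] are a very general model of imprecise information. Those that are 2-monotone are much easier to handle, because the extreme points of their credal sets are indexed by the orderings of the possibility space [8]. This motivates replacing a coherent model by a 2-monotone one that adds no information. The problem was studied by Bronevich and Augustin [1] and by Montes, Miranda and Vicig [6], who solved it by linear programming. Criteria for choosing among the solutions are compared in [4], and approximations by belief functions are treated in [5].

Section 5.3 of [6] considers an alternative that requires no optimisation: the lower envelope of the Weber set. This envelope is 2-monotone on spaces with at most four elements [6, Proposition 10], but not in general on five [6, Example 7], and for this reason the method is set aside there. However, the envelope is again coherent, so the construction can be repeated. *Does repetition repair the method?*

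The closest earlier work that we know of is by Curiel and Tijs [2], who introduced this operation for cooperative games as the *minimarg operator*. They proved that its fixed points are the convex games and that its iterates converge to a convex game. We know of no earlier results on the worst-case number of steps beyond four elements, or on the stability of the limit.

We shall see that the answer depends on the cardinality. After some preliminaries in Section 2, we show in Section 3 that termination is guaranteed exactly up to five elements. In Section 4 we show that on larger spaces an arbitrarily small violation of 2-monotonicity can grow into a loss of fixed size, and we determine the order of the worst-case running time. Section 5 contains some final remarks. All proofs and auxiliary lemmas are in the Appendix.

## 2 Preliminary concepts

Let $\mathcal X=\{1,\dots,n\}$. We often omit braces, writing $124$ for $\{1,2,4\}$ and $K\cup i$ for $K\cup\{i\}$. The indicator of $A$ is $I_A$, and $\|\cdot\|$ is the maximum norm.

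A *capacity* is a monotone function $v:\mathcal P(\mathcal X)\to[0,1]$ with $v(\emptyset)=0$ and $v(\mathcal X)=1$. A lower probability $\underline P$ is *coherent* when it is the lower envelope of a set of probability measures. In that case [10, Section 2.7.4], the inequality

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B)\tag{1}$$

holds whenever $A\cap B=\emptyset$ or $A\cup B=\mathcal X$. A set function satisfying (1) for all $A,B$ is *supermodular*, and a supermodular capacity is called *2-monotone*.

We say that $\underline Q$ is an *outer approximation* of $\underline P$ when $\underline Q\le\underline P$. As in [6], its loss of information is measured by
$$d(\underline P,\underline Q)=\sum_{A\subseteq\mathcal X}\big(\underline P(A)-\underline Q(A)\big).$$
We denote by $d^*(\underline P)$ the minimum of this distance over the 2-monotone outer approximations. It is the value of the linear programming problem in [6, Section 3].

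Given an ordering $\sigma$ of $\mathcal X$, let $S_i$ be the set of elements that precede $i$. For a set function $v$, put
$$v_\sigma(A)=\sum_{i\in A}\big(v(S_i\cup i)-v(S_i)\big).$$
When $v$ is a capacity, the $v_\sigma$ are probability measures, and they form its *Weber set*.

**Definition 1.** The *Weber envelope* of a capacity $v$ is $Tv=\min_\sigma v_\sigma$. The *Weber iteration* is the sequence $(T^kv)_{k\ge0}$. Its *number of steps* $\tau(v)$ is the least $k$ such that $T^kv$ is 2-monotone, or $\infty$ if there is none.

The following facts are known; see [2] for (a) and (b), and [6, Lemma 15] for (c).

**Proposition 1.** *Let $v$ be a capacity.*

*(a) $Tv$ is coherent and $Tv\le v$, with equality if and only if $v$ is 2-monotone.*

*(b) $T^kv$ decreases to a 2-monotone capacity $T^\infty v$.*

*(c) If $v$ is coherent, then $Tv(A)=v(A)$ whenever $|A|\in\{1,n-1\}$.*

Our constructions depend on the places where supermodularity holds with equality. For distinct $i,j\notin K$, the *square* $(i,j|K)$ consists of the events $K$, $K\cup i$, $K\cup j$ and $K\cup ij$. We call $K\cup i$ and $K\cup j$ its *middle events*, and write
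$$\Delta_{ij}v(K)=v(K\cup ij)-v(K\cup i)-v(K\cup j)+v(K).$$
A function is supermodular if and only if all these differences are non-negative. A square is *flat* when its difference is zero. Families of flat squares are studied as conditional independence structures in [7, 9].

## 3 Termination of the Weber iteration

### 3.1 Spaces with at most five elements

One application of $T$ is not enough on five elements, but a bounded number is.

**Theorem 2.** *If $n\le5$, then $\tau(\underline P)\le12$ for every coherent lower probability $\underline P$.*

The proof traces each decrease back to a decrease at the previous step. The events involved form an induced path in the Desargues graph, and such paths are short.

**Corollary 3.** *If $n\le5$, then $T^\infty$ is Lipschitz on the coherent lower probabilities, and there is a constant $C$ such that $d(\underline P,T^\infty\underline P)\le C\,d^*(\underline P)$ for all of them.*

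### 3.2 Spaces with at least six elements

One more element is enough to destroy termination.

**Theorem 4.** *Let $n\ge6$ and $\lambda=2^{1/4}-1$. There are a 2-monotone capacity $\underline Q$ and a coherent lower probability $\underline P\ne\underline Q$ such that*
$$T^k\underline P=\underline Q+\lambda^k(\underline P-\underline Q)\qquad\forall k\ge0.$$
*In particular, $\tau(\underline P)=\infty$. Moreover, $\tau$ is unbounded on the rational-valued coherent lower probabilities on $\mathcal X$.*

**Example 1.** Let $n=6$ and $\mu=2^{1/4}$. In the Appendix we construct a strictly increasing 2-monotone capacity $\underline Q$ whose flat squares are exactly the seven below. Define $D$ on their middle events by the last column, and put $D=0$ elsewhere.

| Square | Bottom | Top | Middle events | $D$ on the middle events |
|---|---|---|---|---|
| $(3,6\mid 12)$ | 12 | 1236 | 123, 126 | $\mu^3$ |
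| $(1,2\mid 3)$ | 3 | 123 | 13, 23 | $\mu^2$ |
| $(4,5\mid 123)$ | 123 | 12345 | 1234, 1235 | $\mu^2$ |
| $(2,3\mid 14)$ | 14 | 1234 | 124, 134 | $\mu$ |
| $(5,6\mid 23)$ | 23 | 2356 | 235, 236 | $\mu$ |
| $(1,4\mid 2)$ | 2 | 124 | 12, 24 | $1$ |
| $(1,4\mid 236)$ | 236 | 12346 | 1236, 2346 | $1$ |

In each row, $D(\text{bottom})+D(\text{top})$ equals $\mu$ times the last entry. The lower probability of Theorem 4 is $\underline Q+\varepsilon D$, for small $\varepsilon>0$. ♦

As in Ford and Fulkerson's non-terminating example for network flows [3], irrational values are essential here; see Section 4.2.

## 4 Stability of the limit

### 4.1 Comparison with linear programming

In Example 1 the convergence is fast, so one might hope to stop after a few steps with a small error. One might also expect an almost 2-monotone model to change very little. Both expectations fail in general.

**Theorem 5.** *Let $n\ge16$. There are a 2-monotone capacity $\underline Q$ and coherent lower probabilities $\underline P_m\to\underline Q$ that all have the same limit $T^\infty\underline P_m=\underline Q'\ne\underline Q$. Moreover:*

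*(a) $T^\infty$ is discontinuous at $\underline Q$.*

*(b) There is $c>0$ such that $\sup_{\underline P}\|T^k\underline P-T^\infty\underline P\|\ge c$ for every $k$, where $\underline P$ ranges over the coherent lower probabilities.*

*(c) $d^*(\underline P_m)\to0$, whereas $d(\underline P_m,T^\infty\underline P_m)\to d(\underline Q,\underline Q')>0$.*

Thus both parts of Corollary 3 fail on these spaces. The reason is that the Weber envelope can add up several violations of 2-monotonicity and charge their sum to a single event. That decrease creates new violations elsewhere, and we arrange for them to return, enlarged, to their origin.

### 4.2 Rational lower probabilities

If the values of $\underline P$ are multiples of $1/N$, so are those of all its iterates, and hence the iteration stops. The resulting bound on the number of steps turns out to have the right order in $N$. Let $\tau_n(N)$ be the maximum of $\tau(\underline P)$ over the coherent lower probabilities on $n$ elements whose values have a common denominator at most $N$.

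**Theorem 6.** *For every $n\ge110$ there is $c>0$ such that, for all sufficiently large $N$,*
$$cN\le\tau_n(N)\le2^nN.$$

On such a fixed space, the worst-case number of steps is therefore exponential in the bit length of the input. By contrast, the linear programming problem of [6] is solvable in polynomial time.

## 5 Conclusions

Repeating the Weber envelope is a finite and stable method of 2-monotone outer approximation on at most five elements, and this is the exact range in which it always terminates. On sufficiently large spaces its limit can be discontinuous, far from optimal and slow to reach. This strengthens the case made in [6] for linear programming.

The threshold six is sharp, but we do not claim that the constants 12, 16 and 110 are. In particular, the continuity of $T^\infty$ for $6\le n\le15$ remains open. Our negative results concern the worst case and say nothing about typical models.

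## Appendix: Proofs

For a set function $v$, define its *loss* by
$$Lv(A)=v(A)-v(\emptyset)-\min_\sigma v_\sigma(A),$$
so that $Tv=v-Lv$ for capacities. The loss is non-negative and vanishes at $\emptyset$ and $\mathcal X$. It is positively homogeneous, and it does not change when we add to $v$ a *modular* function, that is, a constant plus an additive function. Reversing the orderings shows that the loss of $A\mapsto v(A^c)$ is $A\mapsto Lv(A^c)$. If $v(A)=f(|A|)$, the loss at a $k$-element event is the sum of the first $k$ increments of $f$ minus the sum of its $k$ smallest increments.

Given $A$ and $\sigma$, list $A=\{i_1,\dots,i_p\}$ and $A^c=\{j_1,\dots,j_{n-p}\}$ in the order $\sigma$, and let $E_{r,s}=\{i_1,\dots,i_r,j_1,\dots,j_s\}$. Call $(r,s)$ an *inversion* if $j_s$ precedes $i_r$, and associate with it the square $(i_r,j_s|E_{r-1,s-1})$. Telescoping first in $s$ and then in $r$ gives

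$$v_\sigma(A)-v(A)+v(\emptyset)=\sum_{\text{inversions }(r,s)}\Delta_{i_rj_s}v(E_{r-1,s-1}).\tag{2}$$

**Proof of Proposition 1.** By definition $Tv$ is coherent. The ordering that lists $A\cap B$, $B\setminus A$, $A\setminus B$ and then the remaining elements shows that

$$Tv(A)\le v(A\cup B)+v(A\cap B)-v(B)\qquad\forall A,B.\tag{3}$$

Taking $B=A$ gives $Tv\le v$, and (3) also shows that fixed points are 2-monotone. The converse follows from (2). The iterates decrease and $T$ is continuous, so they converge to a fixed point. For (c), the two cases of (1) guaranteed by coherence give
$$v(i)\le v_\sigma(i)\le1-v(\mathcal X\setminus i).\tag{4}$$
This yields $v_\sigma(A)\ge v(A)$ when $|A|\in\{1,n-1\}$. □

**Proof of Theorem 2.** By [6, Proposition 10] we may assume $n=5$. Write $P_t=T^t\underline P$. Its values on events of size 1 or 4 do not depend on $t$, and we denote them by $P$.

*Step 1: a formula for the iteration.* For $|A|\in\{2,3\}$,
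$$P_{t+1}(A)=\min_B\big\{P_t(A\cup B)+P_t(A\cap B)-P_t(B)\big\}.\tag{5}$$
One inequality is (3). For the other, fix $\sigma$. If $A=ab$ with $a$ preceding $b$, take $B=S_b$ and apply the lower bound in (4) to $a$. If $A^c=ab$ with $a$ preceding $b$, take $B=S_a\cup a$ and apply the upper bound in (4) to $b$. In both cases $(P_t)_\sigma(A)$ is at least the expression in braces.

*Step 2: tracing decreases backwards.* Call a pair $A,B$ *violated at time $t$* if $P_t$ fails (1) on it. By coherence, both events then have size 2 or 3, and the sizes of $A\cap B$ and $A\cup B$ are $(1,3)$, $(2,4)$ or $(1,4)$. The last case is the one with $|A|\ne|B|$. By (3), for $t\ge1$,
$$P_t(A)+P_t(B)\le P_{t-1}(A\cup B)+P_{t-1}(A\cap B).$$
So if the pair is violated at time $t\ge1$, the value of its union or of its intersection has decreased between times $t-1$ and $t$. In particular:

(∗) No pair with $|A|\ne|B|$ is violated at a time $t\ge1$.

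Suppose that $P_m\ne P_{m-1}$. We choose events $C_{m-1},\dots,C_0$ with $P_{t+1}(C_t)<P_t(C_t)$, starting from any such $C_{m-1}$. Given $C_t$ with $t\ge1$, let $B_t$ attain the minimum in (5). The pair $C_t,B_t$ is violated at time $t$, so $|B_t|=|C_t|$. Put $C_{t-1}=C_t\cup B_t$ if this size is 2, and $C_{t-1}=C_t\cap B_t$ if it is 3.

The sequence $C_0,\dots,C_{m-1}$ is a walk in the Desargues graph. This is the cubic graph whose vertices are the subsets of $\mathcal X$ of size 2 or 3, joined by inclusion.

*Step 3: a monotone quantity.* Define
$$\phi_t(E)=\begin{cases}P_t(E)-\sum_{x\in E}P(x)&\text{if }|E|=2,\\[2pt] P_t(E)-\sum_{x\notin E}P(\mathcal X\setminus x)&\text{if }|E|=3,\end{cases}$$
which is non-increasing in $t$, and let $\psi_t=\phi_{t+1}(C_t)$. We claim that, for $2\le t\le m-1$,

$$\psi_t\ge\psi_{t-2},\qquad\min\{\phi_t(C_t),\phi_t(B_t)\}>\psi_{t-2}.\tag{6}$$

Since (5) and (∗) are invariant under replacing $P_t$ by $E\mapsto P_t(E^c)$, we may assume $|C_t|=2$. Write $C_{t-1}=abc$, $B_{t-1}=bcd$ and $C_{t-2}=bc$. Then
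$$P_t(abc)=P(abcd)+P_{t-1}(bc)-P_{t-1}(bcd).$$
Put $h=P_t(abc)-P(a)-P(b)-P(c)$. Applying (∗) at time $t-1$ to the pairs $ab,bcd$ and $ac,bcd$, we obtain
$$h\ge\phi_{t-1}(bc)+\phi_{t-1}(E)\ge\psi_{t-2}+\phi_t(E)\qquad\text{for }E\in\{ab,ac\}.\tag{7}$$
On the other hand, $C_t$ and $B_t$ are distinct two-element subsets of $abc$, and
$$h=\psi_t+\phi_t(B_t)<\phi_t(C_t)+\phi_t(B_t).\tag{8}$$
Since $\phi_t(bc)\le\psi_{t-2}$, neither of them can be $bc$. Hence $\{C_t,B_t\}=\{ab,ac\}$, and (6) follows from (7) and (8).

*Step 4: the walk is an induced path.* If $s\le t-2$ has the same parity as $t$, then $\phi_t(C_s)\le\psi_s\le\psi_{t-2}$. By (6), $C_s\notin\{C_t,B_t\}$. Thus the $C_t$ are distinct. For $1\le u\le m-2$, the three neighbours of $C_u$ are $C_{u-1}$, $C_{u+1}$ and $B_{u+1}$, and only the first occurs earlier in the walk. Therefore $C_0,\dots,C_{m-2}$ is an induced path.

Up to relabelling and complementation, an induced path with at least four vertices begins with $12,123,23,234$. Each further vertex must avoid the neighbours of all earlier vertices except the last one. The maximal continuations are the following ten:

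| Through 24 | Through 34 |
|---|---|
| 24, 245, 25 | 34, 134, 14, 145, 15, 135, 35 |
| 24, 245, 45, 145, 14, 134 | 34, 134, 14, 145, 45, 245, 25 |
| 24, 245, 45, 145, 15, 135, 35 | 34, 345, 35, 135, 15, 145, 14 |
| 24, 245, 45, 345, 35, 135, 15 | 34, 345, 45, 145, 14 |
| | 34, 345, 45, 145, 15, 135 |
| | 34, 345, 45, 245, 25 |

So an induced path has at most 11 vertices, and $m\le12$. □

**Proof of Corollary 3.** We have $T^\infty=T^{12}$, and $T$ is Lipschitz, being a minimum of finitely many linear maps in each coordinate. Let $\underline Q$ attain $d^*(\underline P)$. Since $T^{12}\underline Q=\underline Q$,
$$d(\underline P,T^{12}\underline P)\le d^*(\underline P)+\sum_A\big|T^{12}\underline Q(A)-T^{12}\underline P(A)\big|\le C\,d^*(\underline P).\qquad\square$$

It suffices to prove Theorems 4 and 5, and the lower bound in Theorem 6, for the smallest stated cardinality. Indeed, extending $\underline P$ to a larger space by $A\mapsto\underline P(A\cap\mathcal X)$ preserves coherence and 2-monotonicity, and commutes with $T$.

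We say that a supermodular function has *block system* $\mathcal B$ when:

- $\mathcal B$ is a family of intervals $[K,K\cup I]=\{K\cup S:S\subseteq I\}$, with $K\cap I=\emptyset$ and $|I|\ge2$, called *blocks*;
- any two blocks share at most one event;
- the flat squares are exactly the squares contained in a block.

By adding a suitable modular function and rescaling, any supermodular function can be *normalised* to a strictly increasing 2-monotone capacity with the same flat squares. If the function is integer-valued, this capacity can be taken rational.

For a block $B=[K,K\cup I]$ and a set function $D$, let $L_BD(K\cup S)$ be the loss at $S$ of the function $S\mapsto D(K\cup S)$ on $\mathcal P(I)$. Let $L_{\mathcal B}D(A)$ be the maximum of $L_BD(A)$ over the blocks containing $A$, or 0 if there is none.

**Lemma 7.** *Let $\underline Q$ be a strictly increasing 2-monotone capacity with block system $\mathcal B$. There is $\rho>0$ such that, whenever $\|D\|\le\rho$ and $D(\emptyset)=D(\mathcal X)=0$, the function $\underline Q+D$ is a capacity and*
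$$T(\underline Q+D)=\underline Q+D-L_{\mathcal B}D.$$

*Proof.* Monotonicity is clear for small $\rho$. Fix $A$ and apply (2) to $\underline Q+D$. An ordering that lists $A$ first gives the sum 0. For small $\rho$, any ordering with an inversion whose square is not flat for $\underline Q$ gives a positive sum. So we need only consider orderings in which all inversions have flat squares, and for these only $D$ contributes.

If $(r,s)$ is an inversion, so are $(r+1,s)$ and $(r,s-1)$ whenever these indices are in range, and their squares share two events with that of $(r,s)$. Every inversion is linked in this way to $(p,1)$, whose square contains $A=E_{p,0}$. Hence all the squares lie in a single block $[K,K\cup I]$ containing $A$. The sum is then the one given by (2) inside that block, for the induced ordering of $I$. Conversely, every ordering of $I$ arises in this way, by listing $K$ before it and the remaining elements after it. □

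**Proof of Theorem 4.** Let $n=6$. Describe an event $A$ by the binary variables
$$(a,b,c)=\big(1-I_A(1),\,1-I_A(2),\,1-I_A(3)\big),\qquad(a',b',c')=\big(I_A(4),\,I_A(5),\,I_A(6)\big).$$
Let
$$g=2bc-bcc'+a'\big[bc(b'+2c'-2)-3cc'+7b'(b+c+c')\big],$$
let $g'$ be obtained from $g$ by exchanging primed and unprimed variables, and put
$$q=g+g'-aa'(3-3c-3c'-b-b')^2.$$
Taking differences, we find
$$\begin{aligned}
\Delta_{36}q&=b+b'+a'(3-2b)+a(3-2b')+18aa',\\
\Delta_{12}q&=b'c'+5a'+(7-2a')b'+(7-6a')(c+c'),\\
\Delta_{23}q&=(1-a')(2-c')+a'(b'+c')+a(7-6a'),\\
\Delta_{14}q&=(3-3c-3c'-b-b')^2.
\end{aligned}$$
Exchanging primed and unprimed variables in the second and third lines gives $\Delta_{45}q$ and $\Delta_{56}q$. All six expressions are non-negative, and their zeros are exactly the seven squares of Example 1.

For each of the other nine pairs $\{i,j\}$, add a large multiple of $I_A(i)I_A(j)$ to $q$. This makes $\Delta_{ij}$ positive and changes no other second difference. Normalising gives the capacity $\underline Q$. Any two of the seven squares share at most one event, so they form a block system.

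Each event with $D>0$ is a middle event of exactly one square, and no other event is a middle event. If $D$ takes the value $h$ on the middle events of a square, their loss in that square is $2h-\mu h$. Hence $L_{\mathcal B}D=(2-\mu)D$. Lemma 7 gives
$$T(\underline Q+\varepsilon D)=\underline Q+\lambda\varepsilon D$$
for all small $\varepsilon>0$. These capacities are coherent when $\varepsilon$ is small, because each is the Weber envelope of another one. None is a fixed point, so none is 2-monotone.

Finally, $\underline P=\underline Q+\varepsilon D$ is the lower envelope of finitely many probability measures, so it is a limit of rational-valued coherent lower probabilities. For each $k$, the condition $T^{k+1}\underline P\ne T^k\underline P$ is open, so it also holds for some of them. □

The next lemma lets us transmit a decrease from one event to another.

**Lemma 8.** *Let $q$ be an integer-valued supermodular function on $\mathcal P(\mathcal X)$ with block system $\mathcal B$. Let $i\in\mathcal X$, and let $\mathcal K$ be a family of subsets of $\mathcal X\setminus i$ such that no block contains both $K$ and $K\cup i$ for any $K\in\mathcal K$. For every non-empty finite set $J$ disjoint from $\mathcal X$, there is an integer-valued supermodular function on $\mathcal P(\mathcal X\cup J)$ with block system*
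$$\mathcal B\cup\{[K,K\cup i\cup J]:K\in\mathcal K\}.$$

*Proof.* For $A\subseteq\mathcal X$, put $\chi(A)=0$ if $A\setminus i\in\mathcal K$, and $\chi(A)=1$ otherwise. For a large integer $M$ and $S\subseteq J$, define
$$q'(A\cup S)=M^2q(A)+|S|\Big(I_A(i)\,|A|\,\chi(A)+M|A\setminus i|^2\Big)+\binom{|S|}2\chi(A).$$
We examine the squares $(k,l|A\cup S)$.

- If $k,l\in J$, the difference is $\chi(A)$.
- If $k=i$ and $l\in J$, it is $(|A|+1)\chi(A)$.
- If $k\in\mathcal X\setminus i$ and $l\in J$, it is at least $M-O(1)$.
- If $k,l\in\mathcal X$ and $S=\emptyset$, it is $M^2\Delta_{kl}q(A)$.

There remain the squares with $k,l\in\mathcal X$ and $S\ne\emptyset$. If $(k,l|A)$ is not flat for $q$, the difference is at least $M^2-O(M)$. If it is flat and $i\notin\{k,l\}$, the difference is $2M|S|+O(1)$. If it is flat and $k=i$, then some block contains both $A\cup l$ and $A\cup li$, so $\chi(A\cup l)=1$. The difference is then
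$$|S|\big((|A|+2)-(|A|+1)\chi(A)\big)>0.$$

Thus $q'$ is supermodular and has the required flat squares. The new blocks are pairwise disjoint. The only old events in a new block are $K$ and $K\cup i$, so it shares at most one event with each old block. □

An *arrow* $U\to V$ is an ordered pair of events that differ in one element; $U$ is its *tail* and $V$ its *head*. A *channel of size $\ell$* for the arrow is a block with $|I|=\ell$ that has $U$ as an endpoint and contains $V$, and whose other events lie in no other block.

Lemma 8 attaches channels of size $\ell$, at a total cost of $\ell-1$ new elements, to any family of arrows that all add the same element and are not contained in blocks. Applying it to $A\mapsto q(A^c)$ and complementing again does the same for arrows that all remove the same element. In that case each old event $A$ is identified with $A\cup J$. Below, all arrows join events of the initial space, so later applications of the lemma preserve the earlier channels.

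**Proof of Theorem 5.** Let $I$ and $Z$ be disjoint four-element sets. The function $\binom{|A|}2-\binom{|A\cap I|}2$ on $\mathcal P(I\cup Z)$ has as its blocks the sixteen intervals $[Y,Y\cup I]$ with $Y\subseteq Z$. List the subsets of $Z$ cyclically as $Y_0,\dots,Y_{15}$, so that consecutive ones differ in one element. Consider the arrows
$$Y_k\cup S\to Y_{k+1}\cup S\qquad(S\subseteq I),$$
where $|S|\in\{1,3\}$ if $k$ is even and $|S|=2$ if $k$ is odd. They fall into eight families, according to which element of $Z$ is added or removed. Attach channels of size 2 to all of them and normalise. We obtain a capacity $\underline Q$ on sixteen elements.

Let $\mathcal E_{2k}$ consist of the middle events of the channels of the arrows that enter $[Y_k,Y_k\cup I]$. Let $\mathcal E_{2k+1}$ consist of the tails of the arrows that leave it. These 32 families are disjoint, and we index them modulo 32. For $u\in[0,\infty)^{32}$, let $R_u$ equal $u_j$ on $\mathcal E_j$ and 0 elsewhere. Put $c_j=2$ if $j\equiv3\pmod4$, and $c_j=1$ otherwise.

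We claim that if $u$ is small and $u_j\le c_ju_{j-1}$ for all $j$, then
$$T(\underline Q-R_u)=\underline Q-R_{u'},\qquad\text{where }u_j'=\max\{u_j,\;c_ju_{j-1}-u_j\}.\tag{9}$$

We apply Lemma 7. For even $j$, a channel with middle events in $\mathcal E_j$ has $R_u=u_{j-1}$ at one endpoint and $R_u=0$ at the other. It therefore replaces $u_j$ by $\max\{u_j,u_{j-1}-u_j\}$.

On $[Y_k,Y_k\cup I]$, the function $-R_u$ takes values $0,-x,-y,-x,0$ according to $|S|$. Its increments are $-x$, $x-y$, $y-x$ and $x$. Summing the smallest ones shows that this block replaces $(x,y)$ by
$$\big(\max\{x,y-x\},\ \max\{y,2x-y\}\big).$$
For even $k$ we have $(x,y)=(u_{2k+1},u_{2k})$ and $x\le y$. For odd $k$ we have $(x,y)=(u_{2k},u_{2k+1})$ and $y\le2x$. In both cases the block leaves $u_{2k}$ unchanged and updates $u_{2k+1}$ as in (9). This proves the claim.

Now choose $\nu\in(32,256)$ with
$$256\Big(\frac{\nu}{1+\nu}\Big)^{32}=\nu.$$
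Such a number exists, because the left side exceeds $256/e>32$ at $\nu=32$ and is always less than 256. Define $(w_t)_{t\in\mathbb Z}$ by $w_0=1$ and $w_t=\frac{\nu}{1+\nu}c_tw_{t-1}$. Then
$$w_{t+32}=\nu w_t,\qquad c_tw_{t-1}-w_t=w_t/\nu.$$

Let $u(t)$ have the entry $w_s$ in position $s$ modulo 32, for $t-31\le s\le t$. It satisfies $u_j\le c_ju_{j-1}$ for all $j$. Under (9), position $t+1$ changes from $w_{t+1}/\nu$ to $w_{t+1}$, and every other position is unchanged. Hence $u(t)'=u(t+1)$.

Put $V_t=\underline Q-R_{u(t)}$. Then $V_t\to\underline Q$ as $t\to-\infty$, and there is $t_0$ such that $TV_t=V_{t+1}$ for all $t\le t_0$. These $V_t$ are Weber envelopes, so they are coherent. They all have the same limit $\underline Q'$, and $\underline Q'\le V_{t_0}\lneq\underline Q$. Taking $\underline P_m=V_{t_0-m}$ proves the first assertion and (a). Part (b) follows because $T^kV_t=V_{t+k}\to\underline Q$ for each fixed $k$.

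For (c), consider
$$A\mapsto V_t(A)-2\|R_{u(t)}\|\,|A|\,(n-|A|).$$
The last term adds $4\|R_{u(t)}\|$ to every second difference, so this function is supermodular. It tends to the strictly increasing capacity $\underline Q$ as $t\to-\infty$, so it is eventually a 2-monotone outer approximation of $V_t$. Its distance to $V_t$ tends to 0. □

**Proof of Theorem 6.** If $\underline P$ has common denominator at most $N$, each step before termination decreases $\sum_AT^k\underline P(A)$ by at least $1/N$. This gives the upper bound.

For the lower bound, start with the function $I_A(z)|A|^2$ on the subsets of $\{1,2,3,4,z\}$. Its only block is $B_0=[\emptyset,1234]$. For $C\subseteq1234$, let $r=r(C)=|C\triangle12|$, and define
$$R(C)=23(6-r),\qquad R(C\cup z)=24(6-r)\ \text{ if }C\ne12,\qquad R(12\cup z)=132.$$
For $C\ne12$, put $C'=C\triangle\{\max(C\triangle12)\}$. Attach the following channels, where the last two rows range over $C\ne12$.

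| Arrows | Size $\ell$ | New elements |
|---|---|---|
| $12\to12\cup z$ | 23 | 22 |
| $C'\cup z\to C\cup z$ | 11, 5, 4, 3 for $r(C)=1,2,3,4$ | $4\cdot10+3\cdot4+2\cdot3+2$ |
| $C\cup z\to C$ | 24 | 23 |

In the second row, the arrows with a given $r$ form $5-r$ families, according to the element that changes. The final space has $5+105=110$ elements. Normalising gives a rational capacity $\underline Q$. Every event in a block contains some new element and omits another, so no block contains $\emptyset$ or $\mathcal X$.

Each of the 31 initial events other than $12$ is the head of exactly one arrow. Each arrow $U\to V$ of size $\ell$ satisfies
$$R(U)=\gamma\ell,\qquad R(V)=\gamma(\ell-1)$$
for a positive integer $\gamma$. Extend $R$ to the channel by $R(E)=\gamma(\ell-|E\triangle U|)$, and put $R=0$ outside the blocks. Then $R$ is modular on every block, including $B_0$.

We next construct an integer-valued $D$ with $L_{\mathcal B}D=R$. Put $D(12)=69$, put $D=-69$ on the other five two-element subsets of $1234$, and put $D=0$ on the remaining initial events.

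Along any ordering of $1234$, the increments of $D$ are $0,\pm69,\mp69,0$. Hence $L_{B_0}D(C)\le D(C)+69$. The ordering $(3,1,4,2)$ gives equality for $C=12$, so
$$L_{B_0}D(12)=138=R(12).$$
The loss is at most 69 when $|C|$ is odd, and in that case $R(C)\ge69$. It is 0 on the other events of $B_0$. Thus $L_{B_0}D\le R$.

On the channel of an arrow $U\to V$ that changes the element $i$, put
$$D(E)=\gamma f(|E\triangle U|)+\alpha+\beta I_E(i).$$
Here $f(0)=0$, the successive increments of $f$ are $\ell,1,2,\dots,\ell-1$, and the integers $\alpha,\beta$ are chosen to match the prescribed values at $U$ and $V$. In this channel the loss is 0 at $U$. At an event with $k=|E\triangle U|\ge1$, it equals
$$\gamma\big[(\ell+1+\dots+(k-1))-(1+\dots+k)\big]=\gamma(\ell-k)=R(E).$$
Put $D=0$ outside the blocks. Taking the maximum over the blocks containing each event, we obtain $L_{\mathcal B}D=R$.

Let $N$ be a multiple of a common denominator of $\underline Q$, and define
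$$V_t=\underline Q+\frac{D-tR}{N}.$$
Since $R$ is modular on each block, $L_{\mathcal B}(D-tR)=R$ for every $t$. Let $\rho$ be as in Lemma 7. If $N\ge2\|D\|/\rho$, that lemma gives
$$TV_t=V_{t+1}\ne V_t\qquad\text{for }0\le t\le\frac{\rho N}{2\|R\|}.$$
Thus $V_1=TV_0$ is coherent, has common denominator $N$, and needs at least $\lfloor\rho N/(2\|R\|)\rfloor$ steps. For an arbitrary large $N$, use the largest admissible multiple not exceeding it. □
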